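# All-or-nothing decoding and chaos in the gain of Ising machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analog Ising machine raises a gain in the hope that the ground state of its soft spins deforms into a ground state of the Ising problem. We prove that this picture fails for the Sherrington–Kirkpatrick (SK) model in zero field, as the number of spins tends to infinity. For the coherent Ising machine (CIM), clipCIM and simCIM, at every fixed gain between the first bifurcation and the binary point, all near-ground states are asymptotically orthogonal to all Ising near-ground states, before and after sign decoding. The decoded energy therefore misses the optimum by an extensive amount. Near-ground states at two different gains in this range are also asymptotically orthogonal. The proof rests on a two-replica bound whose direction of coupling rotates. The same bound proves chaos, at an exponential rate, between any two distinct positive temperatures of the pure SK model.

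---

Ising machines search for the minimum of $-\frac12\sum_{ij}J_{ij}\sigma_i\sigma_j$ over $\sigma\in\{\pm1\}^N$ by letting real amplitudes $x_i$ relax in the landscape

$$H(x)=-\frac12\sum_{ij}J_{ij}x_ix_j+\sum_iV(x_i).\tag{1}$$

The output is $\operatorname{sgn}x$, with an arbitrary sign where $x_i=0$. We take SK couplings: $J$ is symmetric with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it. We study three machines, with gain $a$ and clipping threshold $B$.

| Machine | $V(x)$ | Range | Binary point $a_b$ |
|---|---|---|---|
| CIM | $x^4/4-ax^2/2$ | $\mathbb R$ | $+\infty$ |
| clipCIM | $x^4/4-ax^2/2$ | $[-B,B]$ | $B^2$ |
| simCIM | $-ax^2/2$ | $[-B,B]$ | $0$ |

All three bifurcate from $x=0$ at $a=-2$. Zhou *et al.* [1] obtained their phase diagrams, including the values of $a_b$, by the replica method. They found that the decoded energy approaches the Ising optimum as $a$ grows and reaches it at $a_b$. It is tempting to infer that the decoded *configuration* approaches an optimal one too. Related pictures are common. The first bifurcation has been viewed as a precursor of the solution [2], annealing as the tracking of near-global minima [3], and the dynamics as a progressive hardening of spins [4].

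Spin glass theory suggests another possibility, called chaos: an arbitrarily small change of a parameter may decorrelate the low-energy states completely [5]. Chaos under resampling of the couplings is well understood [6,7]. The problem is harder when the couplings stay fixed, as they do in a machine. Rizzo and Crisanti [8] predicted chaos in temperature for the SK model by a perturbative replica calculation. Panchenko [9] proved it for generic mixtures of even $p$-spin interactions, a class that excludes the SK model. We know of no earlier proof of chaos in the gain, or of chaos in temperature for the pure SK model.

In this letter we prove both. Full proofs are in the Supplementary Material. Write $\langle xy\rangle=N^{-1}\sum_ix_iy_i$, and likewise for other site averages. An *$\varepsilon$-ground state* of a system is a state whose energy is within $\varepsilon N$ of its minimum.

Two systems with the same $J$ are called *mutually chaotic* if for every $\delta>0$ there is an $\varepsilon>0$ with the following property. For all large $N$, with probability at least $1-e^{-\varepsilon N}$, every $\varepsilon$-ground state $x$ of the first system and every $\varepsilon$-ground state $y$ of the second satisfy

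$$|\langle xy\rangle|\le\delta,\qquad|\langle\operatorname{sgn}x\,\operatorname{sgn}y\rangle|\le\delta.\tag{2}$$

Gains, thresholds and temperatures are held fixed as $N\to\infty$.

*All-or-nothing transition.* We first compare a machine with the problem it is meant to solve.

**Theorem 1.** *For $-2<a<a_b$, each of the three machines and the Ising problem are mutually chaotic. In particular there is an $\varepsilon>0$ such that, for large $N$ and with probability at least $1-e^{-\varepsilon N}$, every $\varepsilon$-ground state of the machine decodes to an Ising energy more than $\varepsilon N$ above the optimum. For $a\ge a_b$, every Ising ground state, multiplied by $B$, is a ground state of the machine.*

The energy need not show this jump. For simCIM with $-1\le a<0$, the decoded ground state is within $2a^2+o(1)$ per spin of the optimum, with probability tending to one (Sec. 6). Yet about half of its spins disagree with the optimal configuration.

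*Chaos in the gain.* The machine also loses all correlation with its own earlier ground states.

**Theorem 2.** *Fix one of the three machines and its threshold. If $-2<a<a'$ and $a<a_b$, then the machines at gains $a$ and $a'$ are mutually chaotic.*

The restriction $a<a_b$ is necessary, by the last sentence of Theorem 1.

*Chaos in temperature.* For binary spins the remaining control is the temperature. Let $\mu_\beta(\sigma)\propto\exp(\beta\,\sigma^{\top}J\sigma/2)$ on $\{\pm1\}^N$.

**Theorem 3.** *Let $0<\beta_1<\beta_2<\infty$ and $\delta>0$. There is an $\varepsilon>0$ such that, for all large $N$,*

$$\mathbb E\,(\mu_{\beta_1}\otimes\mu_{\beta_2})\{|\langle\sigma\sigma'\rangle|\ge\delta\}\le e^{-\varepsilon N}.$$

*Rotating coupling.* To prove chaos we must show that a prescribed nonzero overlap has an extensive cost. The Guerra–Talagrand bound [10,11] estimates the constrained pair in terms of a trial path of $2\times2$ overlap matrices. For two copies of one system, the standard path gives the copies identical cavity fields up to some level and independent fields afterwards. For two different systems this choice need not even recover the trivial bound, which is the sum of the two optima.

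We drive both cavity fields by one Brownian motion, with a ratio of amplitudes that varies from level to level. The ratio solves a boundary value problem, Eq. (9). In the martingale form of the Parisi functional [12,13], the bound becomes

$$\sup_{\xi_1,\xi_2}\Big\{G_1(\xi_1)+G_2(\xi_2)-\frac12\int K\cdot d\Gamma\Big\}.\tag{3}$$

Here $G_1$ and $G_2$ are the functionals of the separate systems, $\Gamma$ is the increasing second-moment matrix of the two spin martingales, and $K$ is positive semidefinite. The last term is therefore a penalty.

The total cost can vanish only if the two single-spin response functions agree up to rescaling. Their behavior at large fields rules this out. The construction needs no assumption on the pattern of replica symmetry breaking, so it treats the gapless and gap-opened phases together.

*Implications for dynamics.* The theorems hold simultaneously for all near-ground states, so they constrain every trajectory, whatever dynamics produces it.

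**Corollary.** *Fix one of the three machines, gains $-2<a_1<a_2<a_b$, an integer $L\ge1$ and $\delta>0$. There is an $\varepsilon>0$ such that, for large $N$, the following hold with probability at least $1-e^{-\varepsilon N}$.*

1. *A trajectory that remains an $\varepsilon$-ground state while the gain sweeps $[a_1,a_2]$ makes at least $LN$ sign changes.*
2. *If a trajectory is an $\varepsilon$-ground state at gain $a_1$, and fewer than $(1-\delta)N/2$ spins change sign afterwards, then its output is more than $\varepsilon N$ above the Ising optimum.*

For the first part, apply Theorem 2 with $\delta=1/3$ to the consecutive pairs among $3L+1$ gains. The second part is Theorem 1.

*Conclusion.* On SK instances the ground states of these machines have no macroscopic overlap with the solution before the binary point. A machine that follows its ground-state energy ever more closely must make unboundedly many sign changes per spin. This gives a rigorous reason for the advice in [1] to keep spins able to flip until the binary point is reached.

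The results are asymptotic. We do not estimate $\varepsilon$, which may be very small. We do not treat soft spins at positive temperature, or the digitized machine of [1], whose dynamics is not a gradient flow of (1).

# Supplementary Material

## 1 The variational bounds

**Conventions.** Put $f=-H/N$ and $F=\lim_N\mathbb E\max f$. For the Ising problem, $F=P_*\approx0.763$. Adding a Gaussian diagonal that turns $J$ into a GOE matrix is a perturbation of norm $o(1)$, so we use either version.

Outside an event of probability $e^{-cN}$ we have $\|J\|\le3$, and all states with $f\ge-1$ then satisfy $\langle x^4\rangle\le C$. We restrict maxima to this set. By Gaussian concentration, the maximum of $f$ over any deterministic subset deviates from its mean by $t$ with probability at most $2e^{-cNt^2}$. The same holds for restricted free energies.

For $a>-2$ we have $F>0$. Indeed, the top GOE eigenvector of norm $\sqrt N$ is uniform on the sphere, and it suffices to truncate its entries at a large constant and multiply by a small one. Since $f\le C\langle x^2\rangle$, near-ground states satisfy $\langle x^2\rangle\ge c$.

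Let $\Sigma_k$ be finite symmetric grids that contain $0$ and have mesh tending to zero. They cover $[-B,B]$ including its endpoints, or $[-k,k]$ for CIM. Rounding toward zero moves a state by $o_k(1)\sqrt N$ and lowers $f$ by at most $o_k(1)$. Thus the limit $F$ exists, because it exists for finite spin sets [11].

**One system.** Let $\Sigma$ be compact and symmetric, $V$ even, $q>0$ and $\kappa\in\mathbb R$. Let $\gamma\ge0$ be bounded and nondecreasing on $[0,q]$. Let $W$ be a Brownian motion in a filtration $(\mathcal F_s)$. For a $\Sigma$-valued, $\mathcal F_q$-measurable variable $\xi$, put $m_s=\mathbb E[\xi\mid\mathcal F_s]$ and $\Gamma(s)=\mathbb Em_s^2$. Define

$$G(\xi)=\mathbb E[\xi W_q-V(\xi)]+\frac\kappa2(\Gamma(q)-q)+\frac12\int_0^q\gamma(s)(\Gamma(s)-s)\,ds,\tag{4}$$

$$\Phi(s,z)=\sup_\xi\mathbb E\Big[\xi(z+W_q-W_s)-V(\xi)+\frac\kappa2\xi^2+\frac12\int_s^q\gamma(r)m_r^2\,dr\Big],\tag{5}$$

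and $\mathcal P(\gamma,\kappa)=\sup_\xi G(\xi)$.

These are Parisi's function and functional. To see this, recall that the solution of Parisi's equation has the control representation [14]

$$\Phi(s,z)=\sup_\alpha\mathbb E\Big[\Phi\Big(s',z+W_{s'}-W_s+\int_s^{s'}\gamma\alpha\Big)-\frac12\int_s^{s'}\gamma\alpha^2\Big],\qquad s<s',\tag{6}$$

where $\alpha$ is adapted and the value does not depend on the filtration. Take $s'=q$ and write the terminal function as a maximum over $\xi$. For a given $\xi$ the best control is $\alpha=m$, which gives (5).

For step functions $\gamma$, Eq. (6) is the Boué–Dupuis formula, valid in every dimension. General $\gamma$ follow by $L^1$ continuity.

We use two settings.

* **(Z)** Zero temperature. The set $\Sigma$ is finite, and $F_\Sigma$ is the limiting maximum of $f$ on $\Sigma^N$.
* **(T)** Ising spins at inverse temperature $\beta$, rescaled to $\pm B$ with $B=\sqrt\beta$. Here $\Sigma=[-B,B]$, $q=B^2$, $\kappa=0$ and $\gamma\le1$. The quantity $-V(\xi)$ is the entropy of the law on $\{\pm B\}$ with mean $\xi$. The number $F$ is the limit of $N^{-1}\mathbb E\log$ of the partition function.

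We quote the Parisi formula and Guerra's bound for bounded scalar and vector spins [10; 11, Theorems 1 and 2].

**(P1)** In (Z), $\inf\mathcal P\le F_\Sigma$ whenever $q$ lies in the convex hull of $\{x^2:x\in\Sigma\}$. In (T), $\inf\mathcal P=F$.

**(P2)** In (Z), every $\mathcal P(\gamma,\kappa)$ is an upper bound for the limiting maximum of $f$ over states with $\langle x^2\rangle\to q$.

**Two systems.** Let $Q(x,y)$ be the matrix with entries $\langle x^2\rangle,\langle xy\rangle,\langle y^2\rangle$, and set

$$F(Q)=\lim_{\eta\downarrow0}\limsup_N\mathbb E\max\{f_1(x)+f_2(y):|Q(x,y)-Q|\le\eta\}.$$

In (T), use the restricted free energy of the pair instead.

Let $\pi:[0,\tau]\to\mathbb R^{2\times2}$ be an absolutely continuous path from $0$ to $Q$ with $\pi'\succeq0$. Let $Z$ be the Gaussian martingale with covariance $\pi$. For $\xi=(\xi_1,\xi_2)$, let $m$ be its martingale and $\Gamma=\mathbb E\,mm^\top$. A dot between matrices denotes the trace inner product.

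**(P3)** Let $g\ge0$ be bounded and nondecreasing, and let $\Lambda$ be symmetric. In (T), assume also that $g\le1$ and $\Lambda\preceq0$. Then

$$F(Q)\le\sup_\xi\Big\{\mathbb E[\xi\cdot Z_\tau-V_1(\xi_1)-V_2(\xi_2)]+\frac12\Lambda\cdot(\Gamma(\tau)-Q)+\frac12\int g\,(\Gamma-\pi)\cdot d\pi\Big\}.\tag{7}$$

Reference [11] states these results at finite temperature, for step functions, in recursive form. They are converted as in (5) and (6). For (Z), let the inverse temperature $\beta$ tend to infinity: a maximum over a finite set of size $n$ differs from its soft version by at most $\beta^{-1}\log n$, uniformly in the parameters.

For (T), the terminal function in [11] is $\log\sum_xe^{x\cdot z+x^\top\Lambda x/2}$. The Gibbs variational principle, subadditivity of entropy and $\Lambda\preceq0$ bound it by

$$\max_\xi\,[\,\xi\cdot z+\xi^\top\Lambda\xi/2-V_1(\xi_1)-V_2(\xi_2)\,].$$

## 2 The rotating path

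**Proposition 1.** *Let both systems be in setting (Z), or both in (T). Let $Q$ be positive definite with $u=Q_{12}>0$. For $j=1,2$, let $G_j$ have admissible parameters $(Q_{jj},\gamma_j,\kappa_j)$, where $\gamma_j$ is $C^1$ and $\gamma_j,\gamma_j'>0$. Then there are a path $\pi$ and matrices $K(t)\succeq0$ such that*

$$F(Q)\le\sup_\xi\Big\{G_1(\xi_1)+G_2(\xi_2)-\frac12K(0)\cdot\Gamma(0)-\frac12\int_0^\tau K\cdot d\Gamma\Big\}.\tag{8}$$

*In $G_j$ the Brownian motion is $Z_j$, run with the clock $\pi_{jj}$.*

*Proof.* Extend each $\gamma_j$ to $\mathbb R$ by constants. For $A\in(0,\infty)^2$ put $e=(A_2,A_1)/|A|$. On $0\le t<u$ consider

$$A_j'=-\gamma_j(q_j)\,e_j,\qquad q_1'=\frac{A_2}{A_1},\qquad q_2'=\frac{A_1}{A_2},\qquad q_j(0)=0.\tag{9}$$

*Step 1: existence.* We show that (9) has a solution with one of two endings:

* (i) $A_1(u),A_2(u)>0$, and $q_j(u)=Q_{jj}$ for both $j$;
* (ii) $A(u)=0$, and $q_j(u)\le Q_{jj}$ for both $j$.

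Fix $\eta\in(0,1]$. For $\omega$ in the rectangle $[-Q_{11},L\sqrt{Q_{22}}]\times[-Q_{22},L\sqrt{Q_{11}}]$, solve the differential equations backward from

$$A_j(u)=\eta+\max(\omega_j,0),\qquad q_j(u)=Q_{jj}+\min(\omega_j,0).$$

Backward in time, each $A_j$ increases at bounded speed. So the solution exists on $[0,u]$ and depends continuously on $\omega$.

On the side $\omega_1=-Q_{11}$ we have $q_1(0)<0$. On the opposite side,

$$q_1(0)\ge Q_{11}-u\sqrt{Q_{11}/Q_{22}}-C/L.$$

This is positive for a large $L$ independent of $\eta$, because $\det Q>0$. The same holds for $q_2(0)$ on the other two sides. The Poincaré–Miranda theorem gives an $\omega$ with $q_1(0)=q_2(0)=0$.

Let $\eta\to0$ along a subsequence on which $A$ converges uniformly. The limit is Lipschitz, has nonincreasing components, and satisfies $A_1+A_2\ge c(u-t)$. By Fatou's lemma,

$$\int_0^u A_2/A_1\le Q_{11},\qquad \int_0^u A_1/A_2\le Q_{22}.$$

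Hence both components are positive on $[0,u)$, and (9) holds there. If exactly one component vanished at $u$, one of these integrals would diverge at least logarithmically. If neither vanishes, then $\omega_1,\omega_2>0$ for small $\eta$, and (i) holds. Otherwise (ii) holds.

*Step 2: the path.* On $[0,u]$ define

$$\pi=\begin{pmatrix}q_1&t\\t&q_2\end{pmatrix},\qquad K=\frac1{|A|}\begin{pmatrix}A_1^2&-A_1A_2\\-A_1A_2&A_2^2\end{pmatrix},\qquad g=\gamma_1e_1^4+\gamma_2e_2^4,\tag{10}$$

where $\gamma_j$ means $\gamma_j(q_j(t))$. Then $\pi'=ee^\top/(e_1e_2)\succeq0$, $K\succeq0$ and $Ke=0$. Using $|A|'=-(\gamma_1+\gamma_2)e_1e_2$, we compute

$$K_{11}'=-2\gamma_1e_1e_2+(\gamma_1+\gamma_2)e_1e_2^3=(g-\gamma_1)\,q_1',$$

$$K_{12}'=\gamma_1e_1^2+\gamma_2e_2^2-(\gamma_1+\gamma_2)e_1^2e_2^2=g,$$

and symmetrically for $K_{22}$. Therefore

$$K\cdot\pi'=0,\qquad g\,\pi'=K'+\operatorname{diag}(\gamma_1q_1',\gamma_2q_2').\tag{11}$$

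The bound (7) requires $g$ to be nondecreasing, and (9) guarantees this. Indeed, $(e_2^2)'=2e_1e_2(\gamma_2e_2^2-\gamma_1e_1^2)/|A|$, so

$$g'=\sum_je_j^4\,\gamma_j'(q_j)\,q_j'+\frac{4e_1e_2}{|A|}\big(\gamma_2e_2^2-\gamma_1e_1^2\big)^2\ge0.\tag{12}$$

In case (i) the path ends at $\tau=u$. In case (ii), we have $(A_1^2)'/(A_2^2)'=\gamma_1/\gamma_2$, so l'Hôpital's rule gives $A_1^2/A_2^2\to\gamma_1/\gamma_2$ as $t\to u$. Thus

$$g(u-)=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2}\le\min(\gamma_1,\gamma_2).$$

Continue the path with $K=0$ and $\pi_{12}=u$. Let $g$ increase at unit speed up to $\max_j\gamma_j(Q_{jj})$. Let $q_j=\gamma_j^{-1}(g)$ while $g$ lies between $\gamma_j(q_j(u))$ and $\gamma_j(Q_{jj})$, and keep $q_j$ constant otherwise. The path reaches $Q$, and (11) still holds. In both cases $g$ is at most the largest value of $\gamma_1$ and $\gamma_2$.

*Step 3: the bound.* Apply (7) with $\Lambda=\operatorname{diag}(\kappa_1,\kappa_2)-K(\tau)$. By (11), the expression in braces equals

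$$G_1(\xi_1)+G_2(\xi_2)-\frac12K(\tau)\cdot(\Gamma-\pi)(\tau)+\frac12\int(\Gamma-\pi)\cdot dK.$$

Integrating by parts and using $K\cdot\pi'=0$ gives (8). ∎

## 3 The limiting single-spin problem

Consider either two zero-temperature systems, each a machine or the Ising problem, or two systems in setting (T). Call $Q$ *optimal* if $F(Q)=F_1+F_2$. In Secs. 3–5 we fix an optimal $Q$ with $u=Q_{12}\ne0$. Replacing $y$ by $-y$, we take $u>0$.

**Approximation.** At zero temperature, round each system to its grid $\Sigma_k$. If $Q_{jj}=B_j^2$, round to $\{\pm B_j\}$ instead. This case includes the Ising problem, with $B_j=1$.

Next flip each sign of $y$ independently with probability $1/k$. This preserves $\langle y^2\rangle$, multiplies the overlap by $1-2/k+o(1)$, and costs $o_k(1)$. In (T), flip the first $\lfloor N/k\rfloor$ spins of $y$ if $Q$ is singular.

Compactness and concentration now give positive definite matrices $Q^k\to Q$ with $F(Q^k)\ge F_1+F_2-o_k(1)$ for the rounded systems. By (P1) and (P2), each system has parameters $(\gamma^k,\kappa^k)$ at $q^k=Q^k_{jj}$, and numbers $0<\eta_k\to0$, such that

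$$\mathcal P^k(\gamma^k,\kappa^k)\le F_j+\eta_k,\qquad\inf\mathcal P^k\ge F_j-\eta_k.\tag{13}$$

By $L^1$ continuity we may choose $\gamma^k$ as in Proposition 1. We drop the index $j$ in the rest of this section.

**Compactness.** Put $b=\kappa+\int_0^q\gamma$. Equation (4) becomes

$$G(\xi)=\mathbb E[\xi W_q-V(\xi)]+\frac b2(\Gamma(q)-q)+\frac12\int_0^q\gamma(s)\big[(q-s)-(\Gamma(q)-\Gamma(s))\big]ds.\tag{14}$$

Test (13) with the constant $\xi=0$, and with a constant whose square is at least $q+c$. This bounds $|b^k|$ and $\int\gamma^k(s)(q^k-s)\,ds$. For the spin set $\{\pm B\}$ the parameter $\kappa$ is irrelevant, so we choose it to make $b^k=0$ and test with $\xi=B$. In (T) both bounds are automatic.

Thus $\gamma^k$ is uniformly bounded on compact subsets of $[0,q)$. Equation (14) also gives $G^k(\xi)\le C-c\,\mathbb E\xi^4$.

Let $\varphi_b(z)=\max_x[xz-V(x)+bx^2/2]$, the maximum being over the spin set. With $b(s)=b-\int_0^s\gamma$, constant $\xi$ and Jensen's inequality give

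$$\varphi_{b(s)}(z)\le\Phi(s,z)\le\mathbb E\,\varphi_{b(s)}(z+W_{q-s}).\tag{15}$$

The functions $\Phi^k$ are even and convex in $z$. On compact subsets of $[0,q)$, Eq. (15) therefore bounds their slopes by $C(1+|z|^{1/3})$. Equation (6) then gives local equicontinuity in $s$.

Pass to a subsequence along which $b^k\to b$, $\gamma^k\to\gamma$ pointwise, and $\Phi^k\to\Phi$ locally uniformly on $[0,q)\times\mathbb R$.

**Lemma 2.** *Suppose $G^k(\xi)\ge\mathcal P^k(\gamma^k,\kappa^k)-\eta$, in any filtration. Put $X_s=W_s+\int_0^s\gamma^km_r\,dr$ and*

$$\Delta_s=\sup_z\big[\Phi^k(s,X_s)+m_s(z-X_s)-\Phi^k(s,z)\big]\ge0.$$

*Then $\mathbb E\Delta_s\le\eta$. On compact subsets of $[0,q)$ we also have $|m_s|\le C(1+|X_s|)+\Delta_s$.*

*Proof.* Let $R_s$ be the conditional expectation, given $\mathcal F_s$, of the bracket in (5) at $z=X_s$. The definition of $\Phi^k$ gives $R_s+m_s(z-X_s)\le\Phi^k(s,z)$ for all $z$. Hence $\Delta_s\le\Phi^k(s,X_s)-R_s$.

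Since $\mathbb E[\xi m_r]=\Gamma(r)$, the hypothesis reads

$$\mathbb ER_s-\frac12\int_0^s\gamma^k\Gamma\ge\Phi^k(0,0)-\eta.$$

Equation (6) with $\alpha=m$ gives $\mathbb E\Phi^k(s,X_s)-\frac12\int_0^s\gamma^k\Gamma\le\Phi^k(0,0)$. Subtracting proves the first claim. For the second, take $z=X_s\pm1$. ∎

The next lemma is a version of the known fact that, in zero field, the Parisi measure has $0$ in its support.

**Lemma 3.** *$\gamma(s)>0$ for every $s\in(0,q)$.*

*Proof.* Let $(\tilde\gamma^k,\tilde\kappa^k)$ be admissible parameters with $\|\tilde\gamma^k-\gamma^k\|_1+|\tilde\kappa^k-\kappa^k|$ bounded. Put

$$D^k(\xi)=\frac12\int(\tilde\gamma^k-\gamma^k)(\Gamma(s)-s)\,ds+\frac12(\tilde\kappa^k-\kappa^k)(\Gamma(q^k)-q^k).$$

On one Wiener space, choose $\xi^k$ within $\eta_k$ of maximizing $G^k+\sqrt{\eta_k}\,D^k$. This is the functional of a convex combination of the two parameter pairs. By (13), $D^k(\xi^k)\ge-3\sqrt{\eta_k}$. Since $|D^k|\le C(1+\mathbb E\xi^2)$, the fourth moments of $\xi^k$ are bounded, and $\xi^k$ is $o(1)$-optimal for $G^k$.

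Suppose that $s_1=\sup\{s<q:\gamma(s)=0\}>0$. For $s<s_1$ we have $X^k_s\to W_s$. Lemma 2 and the fourth-moment bound give $m^k_s\to\partial_z\Phi(s,W_s)$ in $L^2$. Hence

$$\Gamma^k(s)\to\bar\Gamma(s)=\mathbb E\,[\partial_z\Phi(s,W_s)]^2,$$

whichever perturbation was chosen.

The limit $\partial_z\Phi(s,W_s)$ is a martingale and is odd in $W_s$. Its Hermite expansion shows that $\bar\Gamma$ is a power series on $[0,s_1)$ with nonnegative coefficients and no constant term. We derive two inequalities for it.

First, $\bar\Gamma(s_1-)\le s_1$. If $s_1<q$, take $\tilde\gamma^k=\gamma^k\mathbf 1_{s\ge s_2}$ with $s_1<s_2<q$. Then $\int_0^{s_2}\gamma^k(\Gamma^k-s)\,ds\le o(1)$. The weight $\gamma^k$ has positive limiting mass, all of it on $[s_1,s_2]$, and $\Gamma^k$ is nondecreasing. So $\bar\Gamma(s_1-)\le s_2$, and we let $s_2\downarrow s_1$. If $s_1=q$, take $\tilde\kappa^k=\kappa^k-1$ in (Z). In (T), $\Gamma\le q$ holds automatically.

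Second, $\int_0^{s_1}(\bar\Gamma-s)\,ds\ge0$. To see this, take $\tilde\gamma^k=\max(\gamma^k,\theta)$ with $0<\theta<1$, let $k\to\infty$, divide by $\theta$, and let $\theta\downarrow0$.

By convexity, the two inequalities force $\bar\Gamma(s)=s$. Only the first Hermite coefficient survives, so $\partial_z\Phi(s,z)=z$. This contradicts the slope bound $C(1+|z|^{1/3})$. ∎

## 4 Rigidity of correlated systems

**Proposition 4.** *There is a $\lambda>0$ such that*

$$\Phi_2(0,\lambda z)=\lambda^2\Phi_1(0,z)+\mathrm{const}\qquad\text{for all }z.\tag{16}$$

*Proof.* Apply Proposition 1 to $Q^k$. By (13), there are pairs $\xi^k$ whose components are $o(1)$-optimal for $G_1^k$ and $G_2^k$, and whose penalty in (8) tends to zero. We omit the index $k$. Constants below do not depend on it.

*The initial part of the path is regular.* Since $\pi(t)\succeq0$ and $Q^k-\pi(t)\succeq0$, each $q_j$ stays away from $Q_{jj}$ on $[0,3u/4]$ and away from $0$ on $[u/2,3u/4]$. So $\gamma_j\le C$ on the first interval. By Lemma 3, $\gamma_j\ge c$ on the second. Equation (9) then gives $|A|\ge c$ on $[0,u/2]$.

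Put $v=A_1/A_2$. Then

$$(\log v)'=(\gamma_2q_2'-\gamma_1q_1')/|A|,$$

so $\log v$ has uniformly bounded variation on $[0,u/2]$. Both $\int v$ and $\int v^{-1}$ are bounded. It follows that $v$, $v^{-1}$ and $v'$ are bounded there. Pass to a subsequence with $v(0)\to\lambda>0$.

*The two martingales are locked together.* On $[0,u/2]$, the matrix $K$ is at least $c\,(-v,1)^\top(-v,1)$. The vanishing penalty and the Itô isometry imply that, for each $t\le u/2$,

$$Y_t=m_2(t)-v(t)m_1(t)+\int_0^tm_1(r)v'(r)\,dr\longrightarrow0\quad\text{in }L^2.\tag{17}$$

On this interval $Z_1=\int v^{-1/2}dw$ and $Z_2=\int v^{1/2}dw$, for a single Brownian motion $w$.

*A rare path of $w$ probes an arbitrary field.* Fix $z\in\mathbb R$ and a small $t>0$. The event

$$\sup_{r\le t}|w_r|\le\sqrt\lambda\,|z|+1,\qquad|w_t-\sqrt\lambda\,z|\le t$$

has a positive probability that does not depend on $k$. Use Lemma 2 for system $j$, writing $X_j(r)$ and $\Delta_j(r)$ for its variables at time $q_j(r)$. For large $k$, the event contains an outcome at which $|Y_t|$, $\Delta_j(t)$ and $\int_0^t\Delta_j$ are all at most $t$.

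At that outcome, integration by parts bounds $Z_j$ on $[0,t]$. The last inequality of Lemma 2 and Gronwall's inequality then bound $X_j$ and $m_j(t)$, and give $\int_0^t|m_j|=O(t)$. Therefore, up to errors $O(t)+o_k(1)$,

$$X_1(t)=z,\qquad X_2(t)=\lambda z,\qquad m_2(t)=\lambda m_1(t).$$

Let $k\to\infty$ and then $t\to0$. Since $\Delta_j(t)\le t$, we obtain a subgradient $m$ of $\Phi_1(0,\cdot)$ at $z$ such that $\lambda m$ is a subgradient of $\Phi_2(0,\cdot)$ at $\lambda z$. Convex functions are differentiable almost everywhere, so integration gives (16). ∎

## 5 The response at large fields

**Lemma 5.** *As $z\to+\infty$, the limiting function $\Phi(0,z)$ behaves as follows.*

(a) *For a clipped machine or Ising spins at zero temperature, $\Phi(0,z)=Bz+\mathrm{const}+r(z)$, where $r>0$ and $\log r(z)\sim-z^2/(2q)$.*

(b) *In (T) the same holds with $\log r(z)\sim-2Bz$.*

(c) *For CIM, $\Phi(0,z)=\varphi_b(z)+(q/6+o(1))z^{-2/3}$. The function $\varphi_b$ depends only on $a+b$, and $\varphi_b(z)=\frac34z^{4/3}+\frac12(a+b)z^{2/3}+O(1)$.*

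*Proof.* All estimates are made at fixed $z$ for $\Phi^k$ and then passed to the limit. For lower bounds we use (5) in the form

$$\Phi(0,z)=\sup_\xi\Big\{\mathbb E\Big[\xi(z+W_q)-V(\xi)+\frac b2\xi^2\Big]-\frac12\int_0^q\gamma(r)(\Gamma(q)-\Gamma(r))\,dr\Big\}.$$

If $\xi$ is $\mathcal F_s$-measurable with $s<q$, the subtracted term is at most $C_s\operatorname{Var}\xi$. In (a) and (b), put $r(z)=\Phi(0,z)-\ell(z)$, where $\ell(z)=Bz-V(B)+bB^2/2$.

(a) Since $V$ is Lipschitz, $\varphi_b=\ell$ on a half-line $[z_0,\infty)$. Thus (15) gives $r(z)\le e^{-z^2/(2q)+O(z)}$.

For the lower bound, take $\xi=-B$ on the event $\{z+W_s<-L\}$ and $\xi=B$ elsewhere. If the event has probability $p$, then $r(z)\ge(2BL-4B^2C_s)p$. Choose $L$ large. Then let $z\to\infty$, and finally $s\uparrow q$.

(b) Here $b\ge0$, so (15) gives $r(z)\le\mathbb E\log(1+e^{-2B(z+W_q)})\le Ce^{-2Bz}$. The constant $\xi=B(1-2p)$ gives

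$$r(z)\ge p\,[\log(1/p)-2Bz-2bB^2].$$

Take $p=e^{-2Bz-2bB^2-1}$.

(c) The maximizer $x_0$ in $\varphi_b(z)$ solves $x_0^3-(a+b)x_0=z$. This gives the expansion of $\varphi_b$. It also gives $\varphi_b''(z)=1/d$, where $d=3x_0^2-a-b\sim3z^{2/3}$. The upper bound follows from (15) and Taylor's formula.

For the lower bound, take $\xi=x_0+W_s/d$, rounded to the grid. As $k\to\infty$ its value is at least $\varphi_b(z)+s/(2d)-O(d^{-2})$. Let $z\to\infty$ and then $s\uparrow q$. ∎

**Proposition 6.** *Let $Q$ be optimal with $Q_{12}\ne0$. In (T), $\beta_1=\beta_2$. At zero temperature, one of the following holds:*

* *both systems are CIMs, and $Q_{11}=Q_{22}$;*
* *both systems have bounded spins, and $Q_{11}/B_1^2=Q_{22}/B_2^2$.*

*Proof.* Insert Lemma 5 into (16). Linear growth cannot match growth of order $z^{4/3}$, so a CIM cannot be paired with bounded spins.

For bounded spins, the slopes give $\lambda=B_2/B_1$, and then $r_2(\lambda z)=\lambda^2r_1(z)$. At zero temperature this forces $\lambda^2/Q_{22}=1/Q_{11}$. In (T) it forces $\lambda B_2=B_1$, that is, $\beta_1=\beta_2$.

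For two CIMs, the leading terms give $\lambda=1$. The terms in $z^{2/3}$ show that $a+b$ is the same for both, so the functions $\varphi_b$ coincide. The terms in $z^{-2/3}$ then give $Q_{11}=Q_{22}$. ∎

## 6 The binary point and the spins near zero

If $a\ge a_b$, then $V$ is minimal at $\pm B$. The coupling energy is affine in each coordinate, so it is minimized at a corner of the box. This proves the last sentence of Theorem 1.

For the converse we need a Brownian martingale $M$ on $[0,1]$ with

$$M_1\in\{\pm1\},\qquad\mathbb EM_s^2=s,\qquad\mathbb E[M_1W_1]=P_*.\tag{18}$$

The optimal martingale of the zero-temperature Parisi formula [15] has these properties. It satisfies $\mathbb EM_s^2=s$ on the support of the Parisi measure [7]. That support is $[0,1)$ by a theorem of H.-B. Chen [16], which builds on work of Lopatto. The last identity then follows from (4); see also [12]. This is our only use of full replica symmetry breaking.

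**Lemma 7.** *For clipCIM or simCIM with $a<a_b$, we have $F>B^2P_*-V(B)$. Hence its $o(1)$-ground states cannot satisfy $\langle x^2\rangle\to B^2$.*

*Proof.* The condition $a<a_b$ says that $V'(B)>0$. Choose $\theta\in(0,1/2)$ such that $V'\ge c>0$ on $[B(1-2\theta),B]$. For $s<1$ put

$$\xi=B[M_s+(1-\theta)(M_1-M_s)],\qquad Z=B[W_s+(1-\theta)(W_1-W_s)].$$

The martingales of $\xi$ and $Z$ have equal variances at all times. After a time change, the second is a Brownian motion and the terms containing $\gamma$ and $\kappa$ in (4) vanish.

Round $\xi$ to $\Sigma_k$ without bias, using extra randomness revealed at the final time. Then extend the time interval to the new second moment. The $\kappa$ term still vanishes and the $\gamma$ term is nonnegative. So (P1), with $k\to\infty$, gives $F\ge\mathbb E[\xi Z-V(\xi)]$.

The event $M_1\ne\operatorname{sgn}M_s$ has probability $\mathbb E(1-|M_s|)/2\le(1-s)/2$. By Hölder's inequality,

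$$\mathbb E[(M_1-M_s)(W_1-W_s)]=\mathbb E[(M_1-\operatorname{sgn}M_s)(W_1-W_s)]=O((1-s)^{5/4}).$$

Thus $\mathbb E[\xi Z]\ge B^2P_*-C(1-s)^{5/4}$.

On the other hand, $|\xi|=B[1-\theta(1-M_1M_s)]$, so $\mathbb EV(\xi)\le V(B)-c\theta B(1-s)$. Taking $s$ close to $1$ proves the inequality. Finally, a state with $\langle x^2\rangle\to B^2$ is within $o(\sqrt N)$ of a corner, where $f\le B^2P_*-V(B)+o(1)$. ∎

**Lemma 8.** *Fix a machine with $a>-2$, and let $\theta>0$. There is an $r>0$ such that, for every sequence $\varepsilon_N\to0$ and all large $N$, with probability at least $1-\theta$ every $\varepsilon_N$-ground state has at most $\theta N$ coordinates in $[-r,r]$.*

*Proof.* Let $n(x)$ count these coordinates, and let $\hat x$ maximize $-H+rn$. Every $\varepsilon_N$-ground state satisfies $n(x)\le n(\hat x)+\varepsilon_NN/r$. So it suffices to bound $n(\hat x)$.

Let $\hat x^{(i)}$ solve the same problem with site $i$ deleted, and put $h_i=\sum_{l\ne i}J_{il}\hat x_l^{(i)}$. Conditionally on the other couplings, $h_i$ is a centered Gaussian. If $r<F/2$, its variance is bounded below with probability tending to one.

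Adding site $i$ to $\hat x^{(i)}$ raises the maximum by at least

$$\max_x[xh_i-V(x)]\ge c\min(h_i^2,1).$$

If $|\hat x_i|\le r$, deleting site $i$ from $\hat x$ shows that the rise is at most $r|(J\hat x)_i|+Cr$. At most $CrN$ sites have $|(J\hat x)_i|>r^{-1/2}$. For small $r$, every other site with $|\hat x_i|\le r$ therefore has $|h_i|\le Cr^{1/4}$.

Hence $\limsup_N\mathbb En(\hat x)/N\le Cr^{1/4}$, and Markov's inequality finishes the proof. ∎

*The decoded energy near the binary point.* Let $x$ be a simCIM ground state with $-1\le a<0$, and scale so that $B=1$. On its unclipped set $S$ we have $(Jx)_S=|a|x_S$ and $J_{SS}\preceq|a|I$. For a fixed set larger than $a^2N$, the second condition has probability at most $e^{-cN^2}$ [17]. A union bound gives $|S|\le a^2N$.

Comparison with the Ising ground state gives $x^\top Jx/(2N)\ge P_*-|a|^3/2-o(1)$. The vector $d=\operatorname{sgn}x-x$ satisfies $d^\top Jx\ge0$ and $d^\top Jd\ge-3a^2N$. So the decoded energy is within $2a^2+o(1)$ per spin of the optimum, as stated in the main text.

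## 7 Proofs of the theorems

**The overlap of the amplitudes.** By compactness of the set of overlap matrices and concentration, it is enough to exclude an optimal $Q$ with $Q_{12}\ne0$. This gives the first inequality in (2). In setting (T) it gives Theorem 3.

For Theorem 3, Proposition 6 excludes such a $Q$ directly.

For Theorem 1, the second system has $Q_{22}=B_2^2=1$. Proposition 6 excludes CIM. For a clipped machine it forces $Q_{11}=B^2$, contrary to Lemma 7. Near-ground states also satisfy

$$\langle x\operatorname{sgn}x\rangle\ge\langle x^2\rangle^{3/2}\langle x^4\rangle^{-1/2}\ge c.$$

Taking $\delta<c$ shows that $\operatorname{sgn}x$ is not an Ising $\varepsilon$-ground state. This is the stated gap in the decoded energy.

For Theorem 2, Proposition 6 gives $Q_{11}=Q_{22}>0$. Since $f_{a'}-f_a=(a'-a)\langle x^2\rangle/2$, an $o(1)$-ground state $x$ at gain $a$ with this norm is also an $o(1)$-ground state at gain $a'$.

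Let $h(x)=x$ for CIM and $h(x)=x(B^2-x^2)$ otherwise. For small $t>0$ the states $x\pm th(x)$ are admissible, and

$$f_a(x-th)+f_{a'}(x+th)\ge F_a+F_{a'}+t(a'-a)\langle xh(x)\rangle-Ct^2-o(1).$$

Hence $\langle xh(x)\rangle\to0$. For CIM this contradicts $Q_{11}>0$. For a clipped machine, almost all coordinates approach $0$ or $\pm B$. Lemma 8 excludes $0$, so $\langle x^2\rangle\to B^2$, contrary to Lemma 7.

**The overlap of the signs.** Suppose that the second inequality in (2) fails for some $\delta$ and every $\varepsilon$. By concentration, along a subsequence and with probability tending to one, there are $o(1)$-ground states with $\langle\operatorname{sgn}x\operatorname{sgn}y\rangle\ge\delta$. We have just shown that they satisfy $\langle xy\rangle\to0$.

By Lemma 8, we can replace $\operatorname{sgn}$ by an odd Lipschitz function $\psi$ with $|\psi|\le1$. Thus, for some $\varepsilon_N\to0$, the expected maximum of $f_1+f_2$ over

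$$S_N=\{(x,y):\ \langle x^2\rangle\ge c,\ \ |\langle xy\rangle|\le\varepsilon_N,\ \ \langle\psi(x)\psi(y)\rangle\ge\delta/2\}$$

tends to $F_1+F_2$.

*The couplings can be made independent.* In the coupling energy, replace $y$ by its projection $\bar y$ orthogonal to $x$. This changes $f_2$ by $o(1)$ on $S_N$. For two pairs in $S_N$,

$$(xx^\top-x'x'^\top)\cdot(\bar y\bar y^\top-\bar y'\bar y'^\top)=-(x\cdot\bar y')^2-(x'\cdot\bar y)^2\le0.$$

So the variances of increments can only grow when the second system receives an independent matrix $J'$. By the Sudakov–Fernique inequality, the expected maximum over $S_N$ still tends to $F_1+F_2$. With probability tending to one, $S_N$ therefore contains a pair of $o(1)$-ground states for the independent matrices $J$ and $J'$.

*Near-ground states have zero entropy.* This is a standard perturbation argument; compare [18]. Let $\mathcal S$ be the set of $\varepsilon$-ground states of one system. For an independent copy $J''$ of $J$, put

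$$\rho=\mathbb E\Big[\max_{x\in\mathcal S}\frac{x^\top J''x}{2N}\ \Big|\ J\Big].$$

The matrix $J+tJ''$ has the law of $\sqrt{1+t^2}\,J$. Comparing expected maxima gives $t\,\mathbb E\rho\le\varepsilon+Ct^2$, and hence $\mathbb E\rho\le C\sqrt\varepsilon$.

We also have $\|xx^\top-x'x'^\top\|_F^2\ge\frac12|x-x'|^2|x+x'|^2$. For fixed $\theta>0$ and $\varepsilon=o(1)$, Sudakov's minoration therefore shows that $e^{o(N)}$ balls of radius $\theta\sqrt N$ cover $\mathcal S$, with probability tending to one.

*Gauge symmetry gives the contradiction.* Replace $J'$ by $DJ'D$, where $D$ is an independent diagonal matrix of uniform signs. This preserves the law of $(J,J')$ and maps each near-ground state $y$ to $Dy$. For fixed centers $x,y$ of the two covers, Hoeffding's inequality gives

$$\mathbb P_D\{\langle\psi(x)\psi(Dy)\rangle\ge\delta/4\}\le e^{-\delta^2N/32}.$$

Choose $\theta$ small and take a union bound over the $e^{o(N)}$ pairs of centers. With probability tending to one, $S_N$ contains no pair of $o(1)$-ground states. This contradiction completes the proofs of Theorems 1 and 2. ∎
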